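# Exact Limits of Replay-Free Continual Learning with Gradient Access: Windowed and Cumulative Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner trains on one task at a time and cannot return to earlier ones. Convergence is well understood for particular algorithms under random or cyclic task orders. For an arbitrary task sequence the best achievable rate has remained unknown, even in linear regression with well-conditioned pooled data. We determine this rate for all randomized learners that have unlimited memory and make finitely many loss and gradient queries to the current task. Under any system of lower bounds on the smallest eigenvalues of pooled covariances, the dimension-free minimax error equals the value of an explicit eigenvalue program.

When each task is $1$-smooth and the running average of the tasks is $1/\kappa$-strongly convex, the minimax forgetting after $n$ tasks is $n^{-\nu+o(1)}$. Here $\nu$ solves $j_{\nu-1}^2=4\nu\kappa/(\kappa-1)$, and $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$. Orthogonal gradient descent with a Polyak step attains this exponent with one query per task. The same exponent governs smooth convex losses. With noise, the $1/n$ rate of joint training is attainable without replay below $\kappa^*=3.243\ldots$ and unattainable above it. When every window of $T$ tasks is well conditioned, we find the exact linear rate and show that acceleration is impossible.

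## 1. Introduction

In continual learning, a model is trained on a sequence of tasks, and the data of each task disappears when the next one begins. Progress on a new task can undo what was learned before, an effect known as *catastrophic forgetting* (McCloskey & Cohen, 1989). The standard theoretical model is linear regression in which the tasks have different covariances but share a solution.

Guarantees for this model fall into two groups. The first restricts the order of the tasks, which may be cyclic (Evron et al., 2022; Swartworth et al., 2023), random (Levinstein et al., 2025; Evron et al., 2026; Schliserman & Koren, 2026), or greedy (Tsipory et al., 2025). The second comes from system identification. It allows any order and assumes that the pooled covariance is well conditioned, either over sliding windows (Anderson, 1977; Chitour et al., 2021) or over the whole past (Chen & Guo, 1985; Yao & Zhang, 2025).

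However, both groups analyze fixed algorithms, and so they leave a basic question open: *how fast can any gradient-based method learn from an arbitrary task sequence without replay?* Momentum, long steps, stored gradients, or longer training on each task might conceivably recover the performance of joint training. Even within the stochastic gradient family, Yao & Zhang (2025) ask for the fundamental limits and leave other step-size rules to future work.

In this paper, we answer the question in the dimension-free oracle model. We make three contributions.

First, we compute the minimax error exactly. For every horizon and every system of lower bounds on the smallest eigenvalues of pooled covariances, it equals the value of a program in $n$ scalar variables. One parameter-free algorithm approaches this value as its query budget grows, and no randomized learner improves on it.

Second, we solve the program in the two classical regimes. Under a cumulative condition, the error follows a power law whose exponent is given by a Bessel zero and does not depend on the number of queries per task. Under a windowed condition, the error decays at an explicit linear rate, and the number of tasks required scales with $\kappa$ rather than $\sqrt\kappa$.

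Finally, we extend the cumulative exponent to smooth convex losses with noise. This locates the condition number at which replay-free learning stops matching the statistical rate of joint training.

### 1.1 Related Work

We review three lines of research and identify the ideas we borrow.

**Continual Learning Theory.** Evron et al. (2022) showed that sequential fine-tuning can forget catastrophically on an adversarial sequence. For random orders, the $O(1/n)$ rate was obtained with increasing regularization by Levinstein et al. (2025) and without regularization by Schliserman & Koren (2026). Chen et al. (2022) proved lower bounds for learners with limited memory. We place no limit on memory and restrict only the access to the data.

Our optimal algorithm combines orthogonal gradient descent (Farajtabar et al., 2020) with a Polyak-type step. Related projection methods appear in Min et al. (2022) and, for a single quadratic, in Goujaud et al. (2022). Our contribution is the analysis of this update under changing covariances.

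**Learning under Excitation Conditions.** Chitour et al. (2021) found the worst-case rate of gradient flow under windowed excitation, up to dimension-dependent factors. Chen & Guo (1985) and Yao & Zhang (2025) studied the stochastic gradient algorithm under cumulative excitation. These are the works closest to ours, and Section 4.2 compares the rates. Gaudio et al. (2021) designed momentum methods that are stable for varying regressors and accelerated for constant ones.

**Oracle Complexity.** Hard instances that reveal one direction at a time go back to Nemirovsky & Yudin (1983). Drori (2017) obtained an exact minimax value for a single smooth convex objective. To handle randomized learners, we expose a random rotation gradually, a technique used for matrix-vector queries by Braverman et al. (2020) and Chewi et al. (2023). Our solution of the program uses the log-convexity of Perron eigenvalues (Kingman, 1961), in the form of Jensen's inequality.

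**Notations:** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The orthogonal projection onto a subspace $V$ is $\Pi_V$. For $B\subseteq[n]$, $\mathbf G_B$ is the principal submatrix of $\mathbf G$ indexed by $B$. For $\alpha>-1$, $j_\alpha$ is the first positive zero of $J_\alpha$.

## 2. Preliminaries

There are $n$ regression tasks with a common solution $\mathbf w^*\in\mathbb R^d$, where $\|\mathbf w^*\|\le1$. Task $k$ has covariance $\mathbf H_k$ and loss
$$
f_k(\mathbf w)=\tfrac12(\mathbf w-\mathbf w^*)^\top\mathbf H_k(\mathbf w-\mathbf w^*),\qquad \mathbf 0\preceq\mathbf H_k\preceq\mathbf I .
$$
The sequence is fixed in advance. The covariances need not commute or repeat.

**Definition 2.1 (Replay-free learner).** A learner with budget $q\ge1$ visits the tasks in order. During task $k$ it adaptively chooses $q$ points $\mathbf w$ and receives $f_k(\mathbf w)$ and $\nabla f_k(\mathbf w)$ for each. After task $n$ it outputs $\widehat{\mathbf w}$. It may use randomness and unlimited memory and computation.

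**Assumption 2.2 (Excitation profile).** A profile $\mu$ assigns a real number $\mu(B)\le1$ to each nonempty $B\subseteq[n]$. The tasks satisfy
$$
\frac1{|B|}\sum_{k\in B}\mathbf H_k\succeq\mu(B)\,\mathbf I\qquad\text{for all }B .
$$

Two profiles are of particular interest. In both, $\kappa>1$ and the unlisted values are zero.

- **Cumulative regime:** $\mu([m])=1/\kappa$ for $m_0\le m\le n$, where the burn-in $m_0>\kappa/(\kappa-1)$ is a fixed integer.
- **Windowed regime:** $\mu(B)=1/\kappa$ for every interval $B$ of length $T$, where $T>\kappa/(\kappa-1)$.

**Definition 2.3 (Minimax risk).** With the inner supremum taken over instances in $\mathbb R^d$ that satisfy Assumption 2.2,
$$
R_n(\mu,q)=\sup_{d}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\|\widehat{\mathbf w}-\mathbf w^*\|^2 .
$$

**Remark 1.** Forgetting is usually measured by $\frac1n\sum_k f_k(\widehat{\mathbf w})$. In both regimes, once $n\ge m_0$ or $n\ge T$ respectively, it lies between $\frac1{4\kappa}\|\widehat{\mathbf w}-\mathbf w^*\|^2$ and $\frac12\|\widehat{\mathbf w}-\mathbf w^*\|^2$. Our rates therefore apply to forgetting as well. The supremum over $d$ describes large models, where the learner cannot afford the $d+1$ queries that would reveal a whole covariance matrix.

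**Continual Learning via Orthogonal Polyak Steps.** The algorithm starts from $\mathbf w=\mathbf 0$ and $V=\{\mathbf 0\}$, and repeats the following step $q$ times on each task. It queries the current $\mathbf w$. If $f_k(\mathbf w)=0$, it does nothing. Otherwise it sets $\mathbf g=\Pi_{V^\perp}\nabla f_k(\mathbf w)$ and updates
$$
\mathbf w\leftarrow\mathbf w-\frac{2f_k(\mathbf w)}{\|\mathbf g\|^2}\,\mathbf g,\qquad V\leftarrow V+\operatorname{span}(\mathbf g).\tag{1}
$$
It outputs the last iterate, and it does not need to know $\mu$ or $n$.

## 3. Main Results

We first define the quantity that appears in both bounds. For a sequence $1\ge a_1\ge\dots\ge a_n>0$, let $\mathbf G(a)$ be the matrix with entries
$$
\mathbf G(a)_{ik}=\frac{a_{\max(i,k)}}{a_{\min(i,k)}} .
$$
Call $a$ *feasible for $\mu$* if
$$
\lambda_{\max}\big(\mathbf G_B(a)\big)\le(1-\mu(B))\,|B|\qquad\text{for all }B.\tag{2}
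$$
Let $V_n(\mu)$ be the supremum of $a_n^2$ over feasible sequences, with $V_n(\mu)=0$ if there are none.

**Theorem 3.1 (Upper Bound).** *Fix $\tau\in(0,1)$ and set $\mu_{\tau,q}(B)=\mu(B)-\sqrt{\log(1/\tau)/(q|B|)}$. Under Assumption 2.2, in every dimension, algorithm (1) satisfies*
$$
\|\widehat{\mathbf w}-\mathbf w^*\|^2\le\max\{\tau,\ V_n(\mu_{\tau,q})\}.
$$
*Consequently, $\limsup_{q\to\infty}R_n(\mu,q)\le V_n(\mu)$.*

In the proof, $a_k$ is the norm of the error during task $k$. The errors are projections of one vector onto nested subspaces, so the Gram matrix of their directions is exactly $\mathbf G(a)$. Each direction is also nearly in the null space of its task. If the errors shrank too slowly, these directions would be almost parallel and the pooled covariance would have a small eigenvalue. Constraint (2) records how slow the decay can be.

The next theorem shows that this argument loses nothing.

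**Theorem 3.2 (Lower Bound).** *Let $a$ be feasible for $\mu$, and let $q\ge1$ and $\varepsilon\in(0,1)$. In some dimension $d=O(n^3q/\varepsilon)$, there is a distribution over instances satisfying Assumption 2.2 on which every replay-free learner with budget $q$ has*
$$
\mathbb E\|\widehat{\mathbf w}-\mathbf w^*\|^2\ge(1-\varepsilon)\,a_n^2 .
$$
*Hence $R_n(\mu,q)\ge V_n(\mu)$ for every $q$.*

Together, the theorems give the exact value
$$
\inf_{q\ge1}R_n(\mu,q)=V_n(\mu).\tag{3}
$$

The covariances in the hard instances are orthogonal projections. For such a task, one gradient query simulates an exact proximal step or gradient descent run to convergence. The lower bound therefore also covers learners that are given these operations.

## 4. Discussion

We now evaluate $V_n$ in the two regimes, compare the rates with earlier ones, and examine the effects of step size, noise, and non-quadratic losses.

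### 4.1 Explicit Rates in the Two Regimes

For $\gamma>0$, put $\Lambda(\gamma)=4\gamma/j_{\gamma-1}^2$. By Lemma A.2, $\Lambda$ decreases continuously and strictly from $1$ to $0$. We may therefore define $\nu=\nu(\kappa)$ by
$$
\frac{4\nu}{j_{\nu-1}^2}=1-\frac1\kappa .\tag{4}
$$

**Theorem 4.1 (Cumulative regime).** *Fix $\kappa$ and $m_0$. As $n\to\infty$, uniformly over $q\ge1$,*
$$
R_n(\mu,q)=n^{-\nu+o(1)} .
$$
*Algorithm (1) attains this rate with $q=1$. Moreover,*
$$
\frac2{\kappa-1}\le\nu\le\frac2{\kappa-1}+\frac1{(\kappa-1)^2}.
$$

Some values of the exponent are as follows.

| $\nu$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
| $\kappa$ | $\frac{\pi^2}{\pi^2-8}\approx5.279$ | $\frac{j_0^2}{j_0^2-4}\approx3.243$ | $\frac{\pi^2}{\pi^2-6}\approx2.551$ | $\frac{j_1^2}{j_1^2-8}\approx2.197$ |

The first $m_0$ tasks already determine $\mathbf w^*$. With replay, conjugate gradients reaches squared error $\varepsilon$ in $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ passes over them. Without replay, $\varepsilon^{-1/\nu+o(1)}$ tasks are needed, however long the learner trains on each.

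**Theorem 4.2 (Windowed regime).** *Let $\rho\in(0,1)$ be the unique number such that*
$$
\lambda_{\max}\Big(\big(\rho^{|i-k|}\big)_{i,k\in[T]}\Big)=\Big(1-\frac1\kappa\Big)T .
$$
*For all $n\ge T$,*
$$
\rho^{2(n-1)}\le\inf_qR_n(\mu,q)\le\rho^{2(n-T+1)} .
$$
*For fixed $T$ and $\kappa\to\infty$, $\log(1/\rho)\sim 3T/((T^2-1)\kappa)$.*

The matrix here is that of Kac, Murdock & Szegő (1953). For $T=2$ the two bounds coincide, and the minimax error is $(1-2/\kappa)^{2(n-1)}$.

### 4.2 Comparison with Existing Work

Under a cumulative condition, the analysis of Chen & Guo (1985) gives polynomial decay without identifying the best exponent. For unit-norm regressors, the block estimate of Yao & Zhang (2025, Theorem 5), applied to blocks that grow by a factor of $2\kappa$, gives an exponent of order $1/(\kappa\log^2\kappa)$. Our upper bound holds for tasks of any rank and has exponent asymptotic to $2/\kappa$. Our lower bound needs tasks of high rank, because a few queries reveal a rank-one task completely.

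Under a windowed condition, Chitour et al. (2021) treat one algorithm up to multiplicative factors in the rate. Theorem 4.2 gives the exact rate and applies to every learner. In particular, the acceleration that Gaudio et al. (2021) obtain for constant regressors cannot extend to general task sequences with well-conditioned windows. Kovalev et al. (2021) proved a related obstruction for time-varying communication networks, where each matrix is used for one round. Here the obstruction persists with any finite number of adaptive queries per task.

The $O(1/n)$ forgetting bounds for random orders require no conditioning. Theorem 4.1 shows that conditioning cannot replace randomness: already at $\kappa=4$, no learner guarantees $O(1/n)$ on all sequences.

### 4.3 The Impact of Step Size, Noise and Loss Shape

Algorithm (1) stores its gradients. Plain gradient descent stores none, and a suitable schedule brings it close to the optimal exponent.

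**Proposition 4.3 (Gradient descent).** *In the cumulative regime, let $\mathbf w_0=\mathbf 0$ and*
$$
\mathbf w_k=\mathbf w_{k-1}-\frac{\nabla f_k(\mathbf w_{k-1})}{2+m_0+(1-1/\kappa)k}.
$$
*Then $\|\mathbf w_n-\mathbf w^*\|^2\le Cn^{-2/(\kappa-1)}$, where $C$ depends only on $\kappa$ and $m_0$.*

Thus no replay-free method improves the exponent of this schedule by more than $(\kappa-1)^{-2}$. We next allow general losses and noise.

**Assumption 4.4 (Noisy convex tasks).** Each $f_k$ is convex, has a $1$-Lipschitz gradient, and satisfies $f_k\ge f_k(\mathbf w^*)=0$, where $\|\mathbf w^*\|\le1$. For $m_0\le m\le n$ and all $\mathbf w$,
$$
\sum_{k\le m}f_k(\mathbf w)\ge\frac m{2\kappa}\|\mathbf w-\mathbf w^*\|^2 .
$$
Queries return values and gradients of $\widetilde f_k(\mathbf w)=f_k(\mathbf w)-\langle\boldsymbol\xi_k,\mathbf w\rangle+c_k$. The offsets $c_k$ are arbitrary. The vectors $\boldsymbol\xi_k$ are independent, with mean zero and $\mathbb E\|\boldsymbol\xi_k\|^2\le\sigma^2$.

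Least squares with fixed designs and independent, centered label noise has this form.

**Theorem 4.5 (Noisy convex tasks).** *Let $0<\beta<\nu(\kappa)$ with $\beta\ne1$. There are a constant $C=C(\kappa,m_0,\beta)$ and a replay-free learner that makes at most $C$ queries per task, stores at most $Cd$ real numbers, and under Assumption 4.4 achieves*
$$
\mathbb E\|\widehat{\mathbf w}-\mathbf w^*\|^2\le C(1+\sigma^2)\,n^{-\min\{\beta,1\}} .
$$

The constant is very large, so this learner establishes what is possible and is not meant for practical use.

**Corollary 4.6 (Phase transition).** *Under Assumption 4.4 with $\sigma>0$, the optimal dimension-free exponent is $\min\{\nu(\kappa),1\}$. Let*
$$
\kappa^*=\frac{j_0^2}{j_0^2-4}=3.243\ldots
$$
*If $\kappa<\kappa^*$, a replay-free learner attains the optimal order $1/n$. If $\kappa>\kappa^*$, every replay-free learner with a finite budget is polynomially slower in the worst case. Joint training has risk at most $4\kappa^2\sigma^2/n$ for every $\kappa$ and every $n\ge m_0$.*

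## 5. Conclusion

We have determined the dimension-free minimax error of replay-free continual linear regression for every excitation profile. The result gives the exact linear rate under windowed excitation and the exact power law under cumulative excitation. The latter extends to noisy convex tasks and identifies when replay-free learning can match joint training. We have not determined the exact risk at a fixed small query budget, or the subpolynomial factor in the noisy risk at $\kappa=\kappa^*$.

## A. Support Lemmas

We use two standard facts throughout. The matrix $\sum_k\mathbf u_k\mathbf u_k^\top$ has the same largest eigenvalue as the Gram matrix of the vectors $\mathbf u_k$. The largest eigenvalue of a symmetric matrix with nonnegative entries is nondecreasing in those entries.

**Lemma A.1.** *If $\mathbf 0\preceq\mathbf H\preceq\mathbf I$, $\|\mathbf u\|=1$ and $h=\mathbf u^\top\mathbf H\mathbf u$, then $\mathbf H+\mathbf u\mathbf u^\top\preceq(1+\sqrt h)\mathbf I$.*

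**Proof.** Let $\mathbf M=[\mathbf H^{1/2},\mathbf u]$, so that $\mathbf M\mathbf M^\top=\mathbf H+\mathbf u\mathbf u^\top$. The block-diagonal part of $\mathbf M^\top\mathbf M$ is $\operatorname{diag}(\mathbf H,1)$, which has norm $1$. Its off-diagonal part has norm $\|\mathbf H^{1/2}\mathbf u\|=\sqrt h$. ∎

**Lemma A.2.** *For $\gamma>0$, the integral operator on $L^2(0,1)$ with kernel*
$$
K_\gamma(s,t)=\left(\frac{\min(s,t)}{\max(s,t)}\right)^{\gamma/2}
$$
*has norm $\Lambda(\gamma)=4\gamma/j_{\gamma-1}^2$, attained by a bounded positive eigenfunction. The function $\Lambda$ is continuous and strictly decreasing, and*
$$
(1+\gamma/2)^{-1}\le\Lambda(\gamma)\le(1+\gamma)^{-1/2}.\tag{5}
$$

**Proof.** We use the identities (Watson, 1944)
$$
(x^\alpha J_\alpha)'=x^\alpha J_{\alpha-1},\qquad(x^{-\alpha}J_\alpha)'=-x^{-\alpha}J_{\alpha+1},\qquad x(J_{\alpha-1}+J_{\alpha+1})=2\alpha J_\alpha .
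$$
Let $z=j_{\gamma-1}$ and $\phi(s)=J_\gamma(z\sqrt s)$. Since $J_{\gamma-1}>0$ on $(0,z)$, the first identity shows that $\phi>0$ on $(0,1]$. Substituting $x=z\sqrt s$ and $y=z\sqrt t$, and using $J_{\gamma-1}(z)=0$, we get
$$
\begin{aligned}
\int_0^1K_\gamma(s,t)\phi(s)\,ds
&=\frac2{z^2}\left[y^{-\gamma}\int_0^yx^{\gamma+1}J_\gamma(x)\,dx+y^\gamma\int_y^zx^{1-\gamma}J_\gamma(x)\,dx\right]\\
&=\frac2{z^2}\big[yJ_{\gamma+1}(y)+yJ_{\gamma-1}(y)\big]=\frac{4\gamma}{z^2}\,\phi(t).
\end{aligned}
$$
By the Schur test with the positive function $\phi$, this eigenvalue is the operator norm.

The kernel is continuous in $\gamma$ in Hilbert–Schmidt norm, so $\Lambda$ is continuous. If $\gamma'<\gamma$, then $K_{\gamma'}>K_\gamma$ off the diagonal, and testing with $\phi$ gives $\Lambda(\gamma')>\Lambda(\gamma)$. The lower bound in (5) comes from the constant test function. The upper bound is the Hilbert–Schmidt norm. ∎

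**Lemma A.3 (Averaging over scales).** *Let $1\ge a_1\ge\dots\ge a_n>0$, $\gamma>0$ and $S\subseteq\{2,\dots,n\}$. If $\lambda_{\max}(\mathbf G_{[m]}(a))\le\Lambda(\gamma)(m-1)$ for all $m\in S$, then*
$$
\log\frac1{a_n^2}\ge\gamma\sum_{m\in S}\frac1m .
$$

**Proof.** Put $\ell(x)=\log(a_1/a_{\lceil x\rceil})$ for $x\in(0,n]$. This function is nondecreasing and vanishes on $(0,1]$. Normalize the eigenfunction $\phi$ of Lemma A.2 in $L^2(0,1)$. Let $(s,t)$ be random with density $\phi(s)\phi(t)K_\gamma(s,t)/\Lambda(\gamma)$. Then $c=\mathbb E|\log(s/t)|$ is positive and finite.

Let $m\in S$ and $r\in(m-1,m]$. On $(0,m]^2$, the kernel $e^{-|\ell(x)-\ell(y)|}$ is a step function with values $\mathbf G_{[m]}(a)$. Its operator norm is therefore at most $\Lambda(\gamma)r$. Testing with $\phi(x/r)\mathbf 1\{x\le r\}$ gives
$$
\mathbb E\exp\Big(\tfrac\gamma2|\log(s/t)|-|\ell(rs)-\ell(rt)|\Big)\le1 .
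$$
By Jensen's inequality, $\mathbb E|\ell(rs)-\ell(rt)|\ge\gamma c/2$.

On the other hand, for fixed $0<s<t\le1$,
$$
\int_0^n\big(\ell(rt)-\ell(rs)\big)\frac{dr}r=\int_{ns}^{nt}\ell(x)\frac{dx}x\le\ell(n)\log(t/s).
$$
The integrand on the left is nonnegative, and $\int_{m-1}^m dr/r\ge1/m$. Taking expectations gives $c\,\ell(n)\ge\frac{\gamma c}2\sum_{m\in S}1/m$. Since $a_1\le1$, the claim follows. ∎

## B. Minimax Risk

### B.1 Upper Bound

**Proof of Theorem 3.1.** Write $\mathbf e=\mathbf w-\mathbf w^*$. We claim that $\mathbf e=-\Pi_{V^\perp}\mathbf w^*$ at all times. This holds initially. If it holds before a step, then
$$
2f_k(\mathbf w)=\langle\mathbf H_k\mathbf e,\mathbf e\rangle=\langle\mathbf g,\mathbf e\rangle .
$$
So $\mathbf g\ne\mathbf 0$ whenever $f_k(\mathbf w)>0$, and (1) removes the component of $\mathbf e$ along $\mathbf g\in V^\perp$. This proves the claim.

Let $E$ be the final squared error, and suppose $E>\tau$. At a given step put $h=\mathbf e^\top\mathbf H_k\mathbf e/\|\mathbf e\|^2$. Since $\|\mathbf g\|^2\le\|\mathbf H_k\mathbf e\|^2\le\mathbf e^\top\mathbf H_k\mathbf e$, a step with $h>0$ decreases $\|\mathbf e\|^2$ by
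$$
\frac{(\mathbf e^\top\mathbf H_k\mathbf e)^2}{\|\mathbf g\|^2}\ge h\|\mathbf e\|^2 .
$$
Hence the values of $h$ over all steps sum to at most $\log(1/E)\le\log(1/\tau)$.

In task $k$, select the query with the smallest $h$. Denote this value by $h_k$ and the error at that query by $\mathbf e_k$. Set $a_k=\|\mathbf e_k\|$ and $\mathbf u_k=\mathbf e_k/a_k$. Then
$$
\sum_kh_k\le\frac{\log(1/\tau)}q,\qquad 1\ge a_1\ge\dots\ge a_n,\qquad a_n^2\ge E .
$$
The vectors $\mathbf e_k$ are projections of $-\mathbf w^*$ onto decreasing subspaces. Thus $\langle\mathbf e_i,\mathbf e_k\rangle=a_k^2$ for $i\le k$, and the Gram matrix of the $\mathbf u_k$ is $\mathbf G(a)$.

Sum Lemma A.1 over $k\in B$. Assumption 2.2 and the Cauchy–Schwarz inequality give
$$
\lambda_{\max}(\mathbf G_B(a))+\mu(B)|B|\le|B|+\sum_{k\in B}\sqrt{h_k}\le|B|+\sqrt{|B|\log(1/\tau)/q}.
$$
So $a$ is feasible for $\mu_{\tau,q}$, and $E\le V_n(\mu_{\tau,q})$.

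For the last assertion, fix $\tau$. The sequences with $a_n^2\ge\tau$ form a compact set on which $\mathbf G$ is continuous. As $q\to\infty$, any limit point of such sequences that are feasible for $\mu_{\tau,q}$ is feasible for $\mu$. Hence $\limsup_qR_n(\mu,q)\le\max\{\tau,V_n(\mu)\}$. Now let $\tau\to0$. ∎

### B.2 Lower Bound

**Proof of Theorem 3.2.** Set $p=n+1$, $Q=nq+1$, $s=\lceil3pQ/\varepsilon\rceil$ and $d=ps$.

*Step 1: the instance.* Put $a_0=1$ and $a_{n+1}=0$. Define a unit vector $\mathbf b\in\mathbb R^p$ by $b_i=(a_{i-1}^2-a_i^2)^{1/2}$. Split it as $\mathbf b=\mathbf b^{\le k}+\mathbf b^{>k}$ according to the coordinate index, so that $\|\mathbf b^{>k}\|=a_k$. Let
$$
\mathbf u_k=\mathbf b^{>k}/a_k,\qquad\mathbf P_k=\mathbf I-\mathbf u_k\mathbf u_k^\top .
$$
The Gram matrix of the $\mathbf u_k$ is $\mathbf G(a)$. By (2), the matrices $\mathbf P_k$ satisfy Assumption 2.2. Moreover, $\mathbf P_k\mathbf b=\mathbf b^{\le k}$, and $\mathbf P_k$ fixes every vector supported on the first $k$ coordinates.

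Give $\mathbb R^{p\times s}$ the Frobenius inner product, and let $O:\mathbb R^{p\times s}\to\mathbb R^d$ be a uniformly random linear isometry. Fix a unit vector $\boldsymbol\zeta\in\mathbb R^s$. Define
$$
\mathbf w^*=O(\mathbf b\boldsymbol\zeta^\top),\qquad\mathbf H_k\,O(\mathbf Y)=O(\mathbf P_k\mathbf Y).
$$
Each $\mathbf H_k$ is an orthogonal projection, and Assumption 2.2 holds for every $O$.

*Step 2: subspaces that contain the queries and answers.* For a subspace $Z\subseteq\mathbb R^s$, let $W(k,Z)$ be the space of matrices whose first $k$ rows lie in $Z+\operatorname{span}(\boldsymbol\zeta)$ and whose other rows lie in $Z$. It increases with both $k$ and $Z$.

Any $\mathbf Y\in W(k,Z)$ can be written as $\mathbf Y'+\mathbf x\boldsymbol\zeta^\top$, where the rows of $\mathbf Y'$ lie in $Z$ and $\mathbf x$ is supported on the first $k$ coordinates. Therefore
$$
\mathbf P_k(\mathbf Y-\mathbf b\boldsymbol\zeta^\top)=\mathbf P_k\mathbf Y'+(\mathbf x-\mathbf b^{\le k})\boldsymbol\zeta^\top\in W(k,Z).\tag{6}
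$$
Computing row by row, we also have
$$
\operatorname{dist}\big(\mathbf b\boldsymbol\zeta^\top,W(k,Z)\big)^2=a_k^2\operatorname{dist}(\boldsymbol\zeta,Z)^2.\tag{7}
$$

Condition on the learner's random seed. Let $\mathbf w_1,\dots,\mathbf w_{Q-1}$ be its queries, and treat the output $\mathbf w_Q$ as one more query to task $n$. Let $k(t)$ be the task of query $t$, and let $\mathbf Y_t=O^{-1}\mathbf w_t$. Starting from $Z_0=\{\mathbf 0\}$, define
$$
W_t=W(k(t),Z_{t-1}),\qquad\mathbf Y_t^\perp=\Pi_{W_t^\perp}\mathbf Y_t,\qquad Z_t=Z_{t-1}+\operatorname{rowspace}(\mathbf Y_t^\perp).
$$
Then $\mathbf Y_t\in W(k(t),Z_t)$ and $\dim Z_t\le pt$.

Let $\mathcal F_t$ be generated by $\mathbf Y_1,\dots,\mathbf Y_{t-1}$ and the restriction of $O$ to $W_t$. Each earlier loss value is a function of the corresponding $\mathbf Y_i$. By (6), each earlier gradient is the image under $O$ of a known element of $W_t$. Hence $\mathbf w_t$ is $\mathcal F_t$-measurable.

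*Step 3: the unexposed part of $O$ remains uniform.* We use the following consequence of invariance. For a uniformly random isometry, the image or preimage of a fixed unit vector is uniform on the sphere. Conditionally on that image or preimage, the induced map between the orthogonal complements is again a uniformly random isometry.

We claim that, given $\mathcal F_t$, the map $O:W_t^\perp\to(OW_t)^\perp$ is uniform. This holds for $t=1$ because $W_1$ is deterministic. To pass from $\mathcal F_t$ to $\mathcal F_{t+1}$, first expose $\mathbf Y_t^\perp$, which is the preimage of the known vector $\Pi_{(OW_t)^\perp}\mathbf w_t$. This determines $\mathbf Y_t$ and the space $W_{t+1}\supseteq W_t+\operatorname{span}(\mathbf Y_t^\perp)$. Then expose the images of an orthonormal basis of the rest of $W_{t+1}$. Each exposure preserves uniformity on the complement, so the claim follows by induction.

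In particular, given $\mathcal F_t$, either $\mathbf Y_t^\perp=\mathbf 0$ or its direction is uniform in $W_t^\perp$. In the second case, its row space is distributed as that of a standard Gaussian element $\boldsymbol\Gamma$ of $W_t^\perp$.

*Step 4: $\boldsymbol\zeta$ stays almost orthogonal to $Z_t$.* If $\mathbf Y_t^\perp=\mathbf 0$ or $\boldsymbol\zeta\in Z_{t-1}$, step $t$ does not change the distance from $\boldsymbol\zeta$ to the subspace. Otherwise, let $\boldsymbol\zeta'$ be the unit vector along $\Pi_{Z_{t-1}^\perp}\boldsymbol\zeta$. We can write $\boldsymbol\Gamma=\mathbf z\boldsymbol\zeta'^\top+\boldsymbol\Gamma'$ with $\mathbf z$ and $\boldsymbol\Gamma'$ independent, where:

- the first $k(t)$ entries of $\mathbf z\in\mathbb R^p$ vanish, and the others are independent standard Gaussians;
- the rows of $\boldsymbol\Gamma'$ are independent standard Gaussians in $(Z_{t-1}+\operatorname{span}(\boldsymbol\zeta))^\perp$, a space of dimension $s'\ge s-p(t-1)-1$.

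The squared norm of the projection of $\boldsymbol\zeta'$ onto the row space of $\boldsymbol\Gamma$ is
$$
\Delta=\mathbf z^\top(\mathbf z\mathbf z^\top+\boldsymbol\Gamma'\boldsymbol\Gamma'^\top)^{-1}\mathbf z\le\mathbf z^\top(\boldsymbol\Gamma'\boldsymbol\Gamma'^\top)^{-1}\mathbf z .
$$
The inverse Wishart matrix $(\boldsymbol\Gamma'\boldsymbol\Gamma'^\top)^{-1}$ has mean $\mathbf I/(s'-p-1)$. Therefore
$$
\mathbb E[\Delta\mid\mathcal F_t]\le\frac p{s-pQ-2}\le\frac\varepsilon Q .
$$
The new row space is orthogonal to $Z_{t-1}$, so $\operatorname{dist}(\boldsymbol\zeta,Z_t)^2=(1-\Delta)\operatorname{dist}(\boldsymbol\zeta,Z_{t-1})^2$. Summing the expected decreases gives $\mathbb E\operatorname{dist}(\boldsymbol\zeta,Z_Q)^2\ge1-\varepsilon$.

Finally, $\mathbf Y_Q\in W(n,Z_Q)$, so (7) yields $\mathbb E\|\mathbf w_Q-\mathbf w^*\|^2\ge(1-\varepsilon)a_n^2$. Averaging over the seed completes the proof. ∎

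## C. Explicit Rates

### C.1 Cumulative Regime

**Proof of Theorem 4.1.** *Upper bound.* Fix $0<\gamma<\nu$, so that $\Lambda(\gamma)>1-1/\kappa$. Apply Theorem 3.1 with $\tau=n^{-\nu}$. For every $q\ge1$, a sequence feasible for $\mu_{\tau,q}$ satisfies
$$
\lambda_{\max}(\mathbf G_{[m]}(a))\le(1-1/\kappa)m+\sqrt{\nu m\log n}\qquad(m_0\le m\le n).
$$
For a constant $C=C(\kappa,m_0,\gamma)$, this is at most $\Lambda(\gamma)(m-1)$ whenever $m\ge C\log n$. Lemma A.3 gives $a_n^2=O((\log n/n)^\gamma)$. Letting $\gamma\uparrow\nu$ proves the upper bound.

*Lower bound.* Fix $\gamma>\nu$ and first take $a_k=k^{-\gamma/2}$. The quantity $\lambda_{\max}(\mathbf G_{[m]}(a))/m$ is the norm of the operator on $L^2(0,1)$ with kernel $K_\gamma(\lceil ms\rceil/m,\lceil mt\rceil/m)$. By bounded convergence, this kernel tends to $K_\gamma$ in Hilbert–Schmidt norm. Since $\Lambda(\gamma)<1-1/\kappa$, constraint (2) holds for all prefixes of length at least some $m_1$ that does not depend on $n$.

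Now replace $a_k$ by $\eta^{\min(k,m_1)-1}k^{-\gamma/2}$, with $\eta\in(0,1)$. No entry of $\mathbf G$ increases, so the constraints for $m\ge m_1$ still hold. For $m_0\le m<m_1$, bounding row sums gives
$$
\lambda_{\max}(\mathbf G_{[m]})\le1+m_1\eta\le(1-1/\kappa)m_0
$$
for small $\eta$, because $(1-1/\kappa)m_0>1$. Constraints with $\mu(B)=0$ always hold. Thus $V_n(\mu)\ge\eta^{2m_1}n^{-\gamma}$. Apply Theorem 3.2 and let $\gamma\downarrow\nu$.

The bounds on $\nu$ follow by substituting (4) into (5). ∎

### C.2 Windowed Regime

**Proof of Theorem 4.2.** The largest eigenvalue of $(\rho^{|i-k|})_{i,k\in[T]}$ increases continuously and strictly from $1$ to $T$ as $\rho$ goes from $0$ to $1$. So $\rho$ is well defined. The sequence $a_k=\rho^{k-1}$ is feasible, which gives $V_n(\mu)\ge\rho^{2(n-1)}$.

For the other direction, put $\theta=\log(1/\rho)$ and $\lambda=(1-1/\kappa)T$. Let $\mathbf x$ be the positive unit eigenvector for $\lambda$. The numbers $\pi_{ik}=x_ix_k\rho^{|i-k|}/\lambda$ form a probability distribution on $[T]^2$.

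Let $a$ be feasible and set $\ell_k=\log(1/a_k)$. Testing (2) with $\mathbf x$ on the window $\{r+1,\dots,r+T\}$ gives
$$
\sum_{i,k}\pi_{ik}\exp\big(\theta|i-k|-|\ell_{r+i}-\ell_{r+k}|\big)\le1 .
$$
By Jensen's inequality,
$$
\sum_{i,k}\pi_{ik}|\ell_{r+i}-\ell_{r+k}|\ge\theta\sum_{i,k}\pi_{ik}|i-k| .
$$
Sum over $r=0,\dots,n-T$. For fixed $i$ and $k$, each increment of $\ell$ is counted at most $|i-k|$ times. The sum of the left sides is therefore at most $\ell_n\sum_{i,k}\pi_{ik}|i-k|$. It follows that $\ell_n\ge(n-T+1)\theta$. Together with (3), this proves both bounds.

At $\theta=0$ the top eigenvalue is simple and has a constant eigenvector. Its derivative in $\theta$ is $-\frac1T\sum_{i,k}|i-k|=-(T^2-1)/3$. Equating the decrease with $T/\kappa$ gives the asymptotic formula. ∎

### C.3 Gradient Descent

**Proof of Proposition 4.3.** Let $g_0=1$ and $g_k=1+m_0+(1-1/\kappa)k$ for $k\ge1$. Put $\mathbf K_k=\mathbf I-\mathbf H_k\succeq\mathbf 0$ and $\mathbf N_k=\mathbf I+\sum_{i\le k}\mathbf K_i$. Then $\mathbf N_k\preceq g_k\mathbf I$ for all $k$. This follows from the cumulative condition when $k\ge m_0$, and from $\mathbf K_i\preceq\mathbf I$ otherwise.

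Define $\mathbf z_0=-\mathbf w^*$ and $\mathbf z_k=(\mathbf I+\mathbf K_k/g_k)\mathbf z_{k-1}$. Since the step size is $1/(1+g_k)$,
$$
\mathbf w_n-\mathbf w^*=\mathbf z_n\prod_{k\le n}(1+1/g_k)^{-1}.\tag{8}
$$
Consider the potential
$$
\Psi_k=2\mathbf z_k^\top\mathbf N_k^{-1}\mathbf z_k-\|\mathbf z_k\|^2/g_k\ \ge\ \|\mathbf z_k\|^2/g_k .
$$
Write $\mathbf z=\mathbf z_{k-1}$. Maximizing the two brackets separately gives
$$
\begin{aligned}
\mathbf z_k^\top\mathbf N_k^{-1}\mathbf z_k
&=\max_{\mathbf x}\Big\{\big[2\mathbf x^\top\mathbf z-\mathbf x^\top\mathbf N_{k-1}\mathbf x\big]+\big[2\mathbf x^\top\mathbf K_k\mathbf z/g_k-\mathbf x^\top\mathbf K_k\mathbf x\big]\Big\}\\
&\le\mathbf z^\top\mathbf N_{k-1}^{-1}\mathbf z+\mathbf z^\top\mathbf K_k\mathbf z/g_k^2 .
\end{aligned}
$$
Also, $\|\mathbf z_k\|^2\ge\|\mathbf z\|^2+2\mathbf z^\top\mathbf K_k\mathbf z/g_k$. The terms containing $\mathbf K_k$ cancel in $\Psi_k$, leaving
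$$
\Psi_k\le\Psi_{k-1}+\Big(\frac1{g_{k-1}}-\frac1{g_k}\Big)\|\mathbf z\|^2\le\Big(2-\frac{g_{k-1}}{g_k}\Big)\Psi_{k-1}\le\frac{g_k}{g_{k-1}}\Psi_{k-1}.
$$
Since $\Psi_0\le1$, we get $\Psi_n\le g_n$ and hence $\|\mathbf z_n\|\le g_n=O(n)$. The product in (8) is $O(n^{-\kappa/(\kappa-1)})$, which proves the claim. ∎

## D. Extension to Noisy Convex Tasks

Let $F$ be convex and $1$-smooth with $F\ge F(\mathbf 0)=0$. We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$
F(\mathbf y)\ge F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac12\|\nabla F(\mathbf y)-\nabla F(\mathbf x)\|^2 .
$$
It implies that $\mathbf x\mapsto\mathbf x-\nabla F(\mathbf x)$ is nonexpansive, and that
$$
\|\mathbf x-\nabla F(\mathbf x)\|^2\le\|\mathbf x\|^2-2F(\mathbf x),\qquad\|\nabla F(\mathbf x)\|^2\le2F(\mathbf x).\tag{9}
$$
In particular, $\sqrt{2F}$ is $1$-Lipschitz and $2F(\mathbf x)\le\|\mathbf x\|^2$.

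**Proof of Theorem 4.5.** Fix $\gamma\in(\beta,\nu)$ and $\varepsilon\in(0,1)$ with $1-1/\kappa+\varepsilon<\Lambda(\gamma)$. For a large integer $m$, set
$$
M=\lceil2\kappa\rceil(m+1),\qquad\eta=\tfrac18m^{-1-\nu},\qquad s=\lceil\eta^{-2}\rceil .
$$
All $o(1)$ terms below refer to $m\to\infty$ and depend only on $\kappa$, $\gamma$ and $\varepsilon$.

*Step 1: one epoch.* An epoch starts after task $N\ge m_0$ from a point $\mathbf w$ and ends after task $MN$. For $0\le i<M$, let $F_i$, $\widetilde F_i$ and $\bar{\boldsymbol\xi}_i$ be the averages of $f_k$, $\widetilde f_k$ and $\boldsymbol\xi_k$ over the block $iN<k\le(i+1)N$. By querying the same points throughout a block, the learner obtains values and gradients of $\widetilde F_i$ at those points.

Set $P_0=\{\mathbf w\}$. Let $A_i$ be the finite set of averages of $s$ points of $P_{i-1}$, with repetition allowed. During blocks $i=1,\dots,m$, the learner forms
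$$
P_i=P_{i-1}\cup\{\mathbf x-\nabla\widetilde F_i(\mathbf x):\mathbf x\in A_i\}.
$$
It uses the remaining blocks to find a point $\mathbf w^+\in A_{m+1}$ that minimizes $\sum_{i=m+1}^{M-1}\widetilde F_i$. The sizes of all these sets are bounded in terms of $m$ and $s$ alone.

Let $\Xi=\max_{1\le i<M}\|\bar{\boldsymbol\xi}_i\|$. We will show that, for sufficiently large $m$,
$$
\|\mathbf w^+-\mathbf w^*\|\le M^{-\beta/2}\big(\|\mathbf w-\mathbf w^*\|+\Xi/\eta\big).\tag{10}
$$
If the bracket is zero, every candidate equals $\mathbf w^*$. Otherwise, translate and rescale so that $\mathbf w^*=\mathbf 0$ and the bracket equals $1$. The procedure, the smoothness and the growth condition are unchanged by this. Now $\Xi\le\eta$, and every candidate has norm at most $\|\mathbf w\|+m\Xi\le1$.

Assumption 4.4 and the bound $2F_i(\mathbf x)\le\|\mathbf x\|^2$ give, for $r\le m$,
$$
\sum_{i=1}^r2F_i(\mathbf x)\ge\Big(\frac r\kappa-1\Big)\|\mathbf x\|^2,\qquad\sum_{i=m+1}^{M-1}2F_i(\mathbf x)\ge\frac M{2\kappa}\|\mathbf x\|^2.\tag{11}
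$$

*Step 2: the closest points of the convex hulls.* For $i\le m+1$, let $\mathbf p_i$ be the point of least norm in $\operatorname{conv}P_{i-1}$, and put $a_i=\|\mathbf p_i\|$. We will prove that
$$
a_{m+1}^2\le m^{-\gamma+o(1)}.\tag{12}
$$
We may assume $a_{m+1}^2\ge m^{-\nu}$, since otherwise (12) holds. Put $\mathbf u_i=\mathbf p_i/a_i$. The hulls are nested, so $\langle\mathbf p_k,\mathbf p_i\rangle\ge a_i^2$ for $k\le i$. The Gram matrix of the $\mathbf u_i$ therefore dominates $\mathbf G(a)$ entrywise.

Draw $s$ independent points of $P_{i-1}$ with mean $\mathbf p_i$. Their average has mean squared distance at most $1/s$ from $\mathbf p_i$, so $A_i$ contains a point within $\eta$ of $\mathbf p_i$. This is Maurey's argument (Pisier, 1981). Nonexpansiveness and $\Xi\le\eta$ now give
$$
a_{i+1}\le\|\mathbf p_i-\nabla F_i(\mathbf p_i)\|+2\eta .
$$
By (9), $a_{i+1}^2\le a_i^2-2F_i(\mathbf p_i)+8\eta$. With $h_i=2F_i(\mathbf p_i)/a_i^2$, we obtain
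$$
\sum_{i\le m}h_i\le\sum_{i\le m}\Big(1-\frac{a_{i+1}^2}{a_i^2}\Big)+8\eta m^{1+\nu}\le\nu\log m+1.\tag{13}
$$

*Step 3: the eigenvalue constraint holds at most scales.* Call $r\le m$ *good* if $a_{\lceil\varepsilon r\rceil}\le a_r\log m$. Fix a good $r$, and let $\mathbf x$ be a top unit eigenvector of $\sum_{i\le r}\mathbf u_i\mathbf u_i^\top$. By Perron's theorem for the Gram matrix, we can take $\mathbf x$ to be a nonnegative combination of the $\mathbf u_i$. Then $t_i=\langle\mathbf x,\mathbf u_i\rangle$ lies in $[0,1]$, and $\sum_{i\le r}t_i^2\ge\lambda_{\max}(\mathbf G_{[r]}(a))$.

Put $y_i=\sqrt{2F_i(a_r\mathbf x)}/a_r\le1$. For $\lceil\varepsilon r\rceil\le i\le r$, the point $a_rt_i\mathbf u_i$ lies on the segment from $\mathbf 0$ to $\mathbf p_i$. Convexity gives
$$
2F_i(a_rt_i\mathbf u_i)\le h_ia_ia_r\le h_ia_r^2\log m .
$$
Since $\sqrt{2F_i}$ is $1$-Lipschitz, $y_i\le\sqrt{1-t_i^2}+\sqrt{h_i\log m}$. As $y_i\le1$, this implies
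$$
y_i^2\le1-t_i^2+2\sqrt{h_i\log m}.
$$
For the at most $\varepsilon r$ earlier indices, we use $y_i^2\le(1-t_i^2)+1$. Summing over $i\le r$ and applying (11), (13) and the Cauchy–Schwarz inequality, we get
$$
\lambda_{\max}(\mathbf G_{[r]}(a))\le\Big(1-\frac1\kappa+\varepsilon\Big)r+1+2\sqrt{r\log m\,(\nu\log m+1)} .
$$
For large $m$, this is at most $\Lambda(\gamma)(r-1)$ for every good $r\ge\log^3m$.

It remains to bound the weight of the bad indices. Let $\ell_i=\log(1/a_i)$, so that $\ell_m\le\frac\nu2\log m$. The increment $\ell_i-\ell_{i-1}$ appears in $\ell_r-\ell_{\lceil\varepsilon r\rceil}$ only if $i\le r<i/\varepsilon$. Therefore
$$
\log\log m\sum_{r\text{ bad}}\frac1r\le\sum_{r\le m}\frac{\ell_r-\ell_{\lceil\varepsilon r\rceil}}r\le\big(1+\log(1/\varepsilon)\big)\ell_m=O(\log m).
$$
So the good indices $r\ge\log^3m$ have $\sum1/r=(1-o(1))\log m$. Lemma A.3 and $a_{m+1}\le a_m$ now give (12).

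*Step 4: selection.* By the sampling argument of Step 2, some $\mathbf x\in A_{m+1}$ has $\|\mathbf x\|\le a_{m+1}+\eta$. The choice of $\mathbf w^+$, together with (11) and $\|\mathbf w^+-\mathbf x\|\le2$, gives
$$
\frac M{4\kappa}\|\mathbf w^+\|^2\le\sum_{i=m+1}^{M-1}F_i(\mathbf w^+)\le\frac M2\|\mathbf x\|^2+2M\eta .
$$
Hence $\|\mathbf w^+\|^2\le m^{-\gamma+o(1)}$. Since $\gamma>\beta$ and $M=O(m)$, this is at most $M^{-\beta}$ for large $m$. Fix such an $m$. This proves (10).

*Step 5: chaining the epochs.* Start from $\mathbf 0$ and run epochs with $N_t=m_0M^t$ for $t\ge0$. Let $D_t$ be the distance to $\mathbf w^*$ at the start of epoch $t$, and let $\Xi_t$ be the noise level of that epoch. Then $\mathbb E\Xi_t^2\le M\sigma^2/N_t$. By (10) and Minkowski's inequality,
$$
(\mathbb ED_t^2)^{1/2}\le M^{-\beta t/2}+\frac{\sigma\sqrt M}{\eta}\sum_{i<t}M^{-\beta(t-i)/2}M^{-i/2}=O\big((1+\sigma)M^{-t\min\{\beta,1\}/2}\big),
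$$
where we used $\beta\ne1$. The learner outputs the result of the last completed epoch, or $\mathbf 0$ if there is none. If $t$ epochs are complete, then $n<m_0M^{t+1}$, and the stated bound follows. ∎

**Proof of Corollary 4.6.** Assumption 4.4 includes the noiseless quadratic instances, so Theorem 4.1 gives the lower bound $n^{-\nu-o(1)}$. It also includes the one-dimensional tasks $\widetilde f_k(w)=\frac12(w-w^*-\xi_k)^2$ with Gaussian $\xi_k$. This is estimation of a bounded normal mean, whose minimax risk has order $1/n$. Theorem 4.5 supplies the matching exponent.

By (4), $\nu>1$ exactly when $\kappa<\kappa^*$, and $\nu<1$ exactly when $\kappa>\kappa^*$. In the first case, choosing $\beta\in(1,\nu)$ gives risk $O(1/n)$.

Finally, a minimizer $\widehat{\mathbf w}$ of $\sum_{k\le n}\widetilde f_k$ satisfies
$$
\frac n{2\kappa}\|\widehat{\mathbf w}-\mathbf w^*\|^2\le\Big\|\sum_{k\le n}\boldsymbol\xi_k\Big\|\,\|\widehat{\mathbf w}-\mathbf w^*\| .
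$$
Its risk is therefore at most $4\kappa^2\sigma^2/n$. ∎
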